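\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{\textbf{Theorem}}
\newtheorem{Corollary}{\textbf{Corollary}}
\newtheorem{Lemma}{\textbf{Lemma}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{How Far Can Probes Be Echoed? The Secrecy Range of a Binary Multihop Line with Erasure Taps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Secret-message transmission by echoing encrypted probes (STEEP) has a positive secrecy rate when Eve sees the probes through noise independent of Bob's. This paper considers binary probes that are forwarded without coding along a line of binary symmetric hops, where Eve captures the bit at each node independently with some probability. We give a closed-form condition that is necessary and sufficient for a positive secrecy rate under adaptive probing and unlimited public discussion. Its one-hop case settles the scenario of two independent erasure channels studied by Maurer and Wolf. On a uniform line with a tap in the middle of each span, if STEEP fails over $L$ spans then every protocol fails over $3L$ spans, and the factor 3 cannot be reduced. As the taps become weak the factor tends to 2, also for general symmetric taps. For weak erasure taps, lines between about two and four times STEEP's range have zero secret-key capacity but positive intrinsic information.
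\end{abstract}

\section{Introduction}

Public discussion can give two users secrecy against an eavesdropper whose channel is better than theirs. This was discovered by Maurer \cite{Maurer} and by Ahlswede and Csisz\'ar \cite{AC}. If Alice, Bob and Eve observe independent copies of $X$, $Y$ and $Z$, their bounds (MAC's bounds) on the secret-key capacity $C$ include
\begin{equation}\label{eq:MAC}
I(X;Y)-I(Y;Z)\le C\le I(X;Y|Z).
\end{equation}

Hua's scheme STEEP \cite{Hua} turns the lower bound into a round trip. Alice sends random probes, and Bob returns what he received with a secret added to it. When the probing noises of Bob and Eve are independent, the two bounds meet and STEEP is optimal. Later work treats multiple antennas and jamming \cite{YuHua,RahmanHua}.

Multihop digital networks and wireline networks with several tapping points are both proposed as applications in \cite{Hua}, with the sole requirement that Eve not receive the exact probes. However, a tap placed along the route also sees some of the errors that will reach Bob, so the noises are no longer independent. Over how long a route does STEEP work, and how much farther can any other scheme reach?

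We answer these questions for a line of binary symmetric hops with independent erasure taps. Let $r$ be the end-to-end correlation, and $q$ the probability that all taps miss a probe. Let $\eta_A$ and $\eta_B$ be the variances of Eve's conditional-mean estimates of Alice's and Bob's $\pm1$ symbols. We prove that
\begin{equation}\label{eq:main}
C>0\quad\Longleftrightarrow\quad (1+q)\,r>\sqrt{\eta_A\eta_B}.
\end{equation}
The hops and the taps may all differ from each other. On a uniform line, \eqref{eq:main} implies that the length at which STEEP first fails can be at most tripled.

The closest earlier work is by Maurer and Wolf \cite{MW}, who studied three binary scenarios. They decided when $C>0$ for independent observations of a common bit, which covers a single tap, and for an Eve who sees $X$ and $Y$ either together or not at all. Gohari, G\"unl\"u and Kramer \cite{GGK} extended the latter result to all pairs in which $X$ or $Y$ is binary, and gave a multi-letter criterion for general sources. In the third scenario of \cite{MW}, $X$ and $Y$ are erased independently. For it, Maurer and Wolf introduced repetition coding with deliberately added noise, but had no matching converse, and we know of none since. That scenario is our line with one hop, and our achievability proof adapts their protocol. Line networks whose intermediate nodes take part in the protocol \cite{PCF} pose a different problem.

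Our main contribution is the converse in \eqref{eq:main}. Unlike the exact thresholds in \cite{MW}, it cannot be proved by degrading Eve's observation once there are two taps. We use instead the less-noisy comparison of eavesdroppers from \cite{GA,GGK}. Pauwels, Gisin and Renner \cite{PGR} recently used that comparison to prove that bound information exists. We verify it by letting Eve estimate every function of an auxiliary variable, a device also used by Sun, Bhatti and Elkouss \cite{SBE} for quantum key distribution. What is new here is a ternary auxiliary variable, with its estimators, that is tight for every line in our class.

Section \ref{sec:line} proves \eqref{eq:main} together with a bound on the rate. Section \ref{sec:range} compares STEEP's range with the best possible range. Section \ref{sec:noisy} treats general symmetric taps, including the binary symmetric ones of \cite{Hua}. Section \ref{sec:bound} locates bound information on the line.

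\section{Probing over a Tapped Line}\label{sec:line}

We write bits as signs $\pm1$ and take logarithms to base 2. A probe $X=X_0$ travels through nodes $0,\dots,n$ according to
\begin{equation}
X_i=X_{i-1}W_i,\qquad Y=X_n,
\end{equation}
where the signs $W_i$ are independent with means $\rho_i\in(0,1)$. Eve captures $X_i$ with probability $\delta_i\in[0,1)$, and not all $\delta_i$ are zero. Captures are independent of each other and of the signs. Eve's observation $Z$ consists of the set of captured nodes, called the \emph{pattern}, and the signs at those nodes. Noises and patterns are independent from probe to probe. The users do not see the pattern, and the intermediate nodes only forward.

A protocol uses $N$ probes, private randomness, and unlimited authenticated public discussion before, between and after the probes. Each probe may depend on everything Alice knows. With $F$ denoting the public messages, the users' keys $K,K'\in\mathcal K$ must satisfy $\Pr(K\ne K')\to0$ and $\log|\mathcal K|-H(K|F,Z^N)=o(N)$. The supremum of the achievable rates $\frac1N\log|\mathcal K|$ is $C$. It also bounds the rate of any secret message.

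Unless stated otherwise, expectations refer to a uniform probe. Let $f$ be the binary entropy function and
\begin{equation}\label{eq:psi}
\psi(t)=1-f\Big(\frac{1-t}{2}\Big)=\frac1{\ln2}\sum_{k\ge1}\frac{t^{2k}}{2k(2k-1)}.
\end{equation}
Let $\sigma_i=\rho_1\cdots\rho_i$ and $\tau_i=\rho_{i+1}\cdots\rho_n$, so that $r=\E[XY]=\sigma_i\tau_i$. Define $q=\prod_i(1-\delta_i)$, $w=1-q$, and
\begin{align}
\eta_A&=\sum_i\delta_i\sigma_i^2\prod_{k<i}(1-\delta_k),\\
\eta_B&=\sum_i\delta_i\tau_i^2\prod_{k>i}(1-\delta_k),\\
\Gamma&=\frac{(1+q)r-\sqrt{\eta_A\eta_B}}{2r}.\label{eq:Gamma}
\end{align}

\begin{Theorem}\label{T1}
For every line described above,
\begin{equation}\label{eq:upper}
C\le\max(\Gamma,0)\,\psi(r).
\end{equation}
If $\Gamma>0$, then Bob can send Alice a secret message at a positive rate using one phase of probing and one public return transmission. Hence $C>0$ if and only if $\Gamma>0$.
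\end{Theorem}

\subsection{Discussion of Theorem \ref{T1}}

Any capture makes $X$ and $Y$ conditionally independent. So MAC's upper bound is $q\psi(r)$, which is positive on every line. The proof shows that $\Gamma\le q$, so \eqref{eq:upper} is never weaker. With a single tap we have $\Gamma=q$, and secrecy is possible at any distance. Two taps can already destroy it.

The capacity is the same if i.i.d. copies of $(X,Y,Z)$ are simply given to the parties. Indeed, Alice can then send any probe $X'$ by publishing $XX'$. Multiplying $Y$ and the captured signs by $XX'$ gives the outputs of the line for the input $X'$, and $XX'$ is independent of that input and those outputs. The case $n=1$ therefore decides the third scenario of \cite{MW}.

\begin{Corollary}
Let $X$ and $Y$ be uniform signs with correlation $r\in(0,1)$. Suppose Eve sees them through independent erasure channels with non-erasure probabilities $\delta_0,\delta_1\in(0,1)$. With $q=(1-\delta_0)(1-\delta_1)$, the secret-key capacity is positive if and only if
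\begin{equation}\label{eq:MW}
\delta_0\delta_1(1-r^2)(1-qr^2)<4qr^2 .
\end{equation}
\end{Corollary}

Here $\eta_A=\delta_0+(1-\delta_0)\delta_1r^2$, and $\eta_B$ is symmetric to it. Expanding shows that the left side of \eqref{eq:MW} minus the right side equals $\eta_A\eta_B-(1+q)^2r^2$.

\subsection{Proof of Theorem \ref{T1}}

For a constant $\kappa>0$, define the following functions of $Z$:
\begin{align}
a&=\E[X|Z]/\kappa, & b&=\kappa\,\E[Y|Z],\notag\\
m&=(a+b)/2, & c&=\E[XY|Z],\label{eq:abmc}
\end{align}
and $d=c-r$. We begin with two lemmas. They hold for any memoryless taps with finite outputs, provided that the law of $(X,Y,Z)$ is unchanged when all signs are flipped.

\subsubsection{Analysis of a selective echo}

\begin{Lemma}\label{L1}
If $\E[m^2]<r$ for some $\kappa>0$, then one round trip achieves a positive secret-message rate.
\end{Lemma}

\begin{IEEEproof}
Fix a small $\epsilon>0$ and a block length $\ell$. For each block, Alice draws a uniform sign $A$ and sends $\ell$ conditionally independent probes with mean $\epsilon A/\kappa$. From his $k$th received sign $Y(k)$, Bob draws a sign $B(k)$ with mean $\epsilon\kappa Y(k)$. He accepts the block if all $B(k)$ have a common value $B$. He then returns $SB$, where $S$ is his secret sign. Otherwise he returns a rejection flag.

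For one probe and signs $s,s'$,
\begin{align}
&\Pr(B(k)=s',Z(k)=z\,|\,A=s)\notag\\
&\quad=\tfrac12P_Z(z)\big(1+\epsilon(sa+s'b)+\epsilon^2ss'c\big).
\end{align}
Hence, given acceptance, $A\ne B$ has probability $\lambda^\ell/(1+\lambda^\ell)$, where
\begin{equation}
\lambda=\frac{1-\epsilon^2r}{1+\epsilon^2r}=1-2\epsilon^2r+O(\epsilon^4).
\end{equation}
Thus $H(B|A,\mathrm{acc})=O(\ell\lambda^\ell)$.

Given acceptance and $A=B=\pm1$, Eve's observations are i.i.d. with the law
\begin{equation}
P_\pm(z)=P_Z(z)\,\frac{1+\epsilon^2c\pm2\epsilon m}{1+\epsilon^2r}.
\end{equation}
A global sign flip exchanges $P_+$ and $P_-$. So their Chernoff information is $-\log\beta$, where
\begin{equation}
\beta=\sum_z\sqrt{P_+(z)P_-(z)}=1-2\epsilon^2\E[m^2]+O(\epsilon^4).
\end{equation}
Choose $\epsilon$ so that $\beta>\lambda$. By Chernoff's theorem \cite[Sec.~11.9]{CT}, the least probability of error between these two equally likely hypotheses is $p_\ell=\beta^\ell2^{o(\ell)}$. Since $f(p)\ge2p$ on $[0,\frac12]$ and $\Pr(A=B|\mathrm{acc})\ge\frac12$, we get $H(B|Z^\ell,\mathrm{acc})\ge p_\ell$.

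The blocks form a memoryless wiretap channel with input $S$. For uniform $S$, Alice's mutual information minus Eve's is
\begin{equation}
\Pr(\mathrm{acc})\big[H(B|Z^\ell,\mathrm{acc})-H(B|A,\mathrm{acc})\big].
\end{equation}
This is positive for large $\ell$, and such a difference is an achievable secrecy rate per block \cite{CK}.
\end{IEEEproof}

\subsubsection{Analysis of a substitute eavesdropper}

The next lemma combines the comparison in \cite{GA,GGK} with the second-order description of the less-noisy order in \cite{vanDijk,MP}. We give the proof because our probes may be adaptive.

\begin{Lemma}\label{L2}
Let $P_{J|XY}$ be a channel with finite output. Suppose that for every real function $g$ there is a possibly randomized function $T$ of $Z$ such that, for all $x,y$,
\begin{align}
\E[T|x,y]&=\E[g(J)|x,y],\notag\\
\E[T^2|x,y]&\le\E[g(J)^2|x,y].\label{eq:est}
\end{align}
Then $C\le\max_{P_X}I(X;Y|J)$.
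\end{Lemma}

\begin{IEEEproof}
Replacing $T$ by $\E[T|Z]$ removes the randomization. Let $Q$ be a positive law on the four pairs $(x,y)$, and $D$ a signed measure on them with total mass zero. Subscripts $J$ and $Z$ denote images under $P_{J|XY}$ and $P_{Z|XY}$. Taking $g=D_J/Q_J$ in \eqref{eq:est} gives
\begin{align}
\sum\frac{D_J^2}{Q_J}&=\sum(2gD_J-g^2Q_J)\notag\\
&\le\sum(2TD_Z-T^2Q_Z)\le\sum\frac{D_Z^2}{Q_Z}.
\end{align}
So $H(Q_Z)-H(Q_J)$ has a nonpositive second derivative in every direction $D$, and is concave in $Q$. By Jensen's inequality, $I(V;Z)\ge I(V;J)$ for every joint law of $(V,X,Y)$, when $Z$ and $J$ are generated from $(X,Y)$.

Now fix a protocol. Given $(X^N,Y^N)$, Eve's observations are independent of each other and of $(K,F)$, with laws $P_{Z|XY}$. Generate $J^N$ in the same way. Replace $Z(k)$ by $J(k)$ one index at a time, and apply the last inequality with $V=K$, conditioned on $F$ and the other outputs. This yields $H(K|F,Z^N)\le H(K|F,J^N)$.

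The rest is the argument of \cite{AC}. Let $\mathcal A$ and $\mathcal B$ be the users' current data, and let $\mathcal E$ consist of the public messages and the outputs $J$ so far. The quantity $I(\mathcal A;\mathcal B|\mathcal E)$ starts at zero, and public messages do not increase it. For a new probe, $(Y,J)$ depends on the past only through $X$, which is a function of $\mathcal A$. Hence
\begin{align}
I(\mathcal A;\mathcal B,Y|\mathcal E,J)
&\le I(\mathcal A,J;\mathcal B|\mathcal E)+I(\mathcal A,\mathcal B,\mathcal E;Y|J)\notag\\
&=I(\mathcal A;\mathcal B|\mathcal E)+I(X;Y|J).
\end{align}
At the end, $H(K|\mathcal E)\le I(\mathcal A;\mathcal B|\mathcal E)+H(K|K')$. Fano's inequality finishes the proof.
\end{IEEEproof}

\subsubsection{Analysis of Eve's estimates}

Let $\chi$ indicate a nonempty pattern, so that $\E[\chi]=w$. If $\chi=1$, let $i\le j$ be the first and last captured nodes, and set $\sigma=\sigma_i$ and $\tau=\tau_j$. By the Markov property,
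\begin{equation}
a=\sigma X_i/\kappa,\qquad b=\kappa\tau X_j,\qquad c=ab.
\end{equation}
If $\chi=0$, set $\sigma=\tau=0$; here $a=b=d=0$. Since the pattern is independent of the signs,
\begin{equation}\label{eq:dzero}
\E[d\,|\,\text{pattern}]=0.
\end{equation}

We have $\E[\sigma^2]=\eta_A$ and $\E[\tau^2]=\eta_B$. From now on, let $\kappa^4=\eta_A/\eta_B$ and $\eta=\sqrt{\eta_A\eta_B}$. Then $\E[a^2]=\E[b^2]=\eta$ and $\E[ab]=wr$, so
\begin{equation}\label{eq:m2}
\E[m^2]=\E[ma]=\E[mb]=\frac{\eta+wr}2=(1-\Gamma)r.
\end{equation}
Lemma \ref{L1} now proves the achievability claim.

The converse needs two inequalities. First, $\sigma\tau\ge r$ when $\chi=1$, so Cauchy--Schwarz gives
\begin{equation}\label{eq:etalow}
\eta\ge wr,\quad\text{or equivalently}\quad\Gamma\le q.
\end{equation}
Second,
\begin{equation}\label{eq:neg}
w\,\E[\sigma^2\tau^2]\le\eta^2 .
\end{equation}
To see this, condition on the last captured node being $j$. The earlier captures keep their original law. The first captured node is then distributed as $\min(i',j)$, where $i'$ is the first node of a fresh pattern ($\infty$ if that pattern is empty). Thus $\E[\sigma^2|j]$ is nonincreasing in $j$, while $\tau_j^2$ is increasing. By Chebyshev's association inequality, $\sigma^2$ and $\tau^2$ have nonpositive covariance given $\chi=1$. This is \eqref{eq:neg}.

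\subsubsection{Construction of the substitute at the threshold}

Let $w_*=w/(1-\Gamma)$, which lies in $(0,1]$ by \eqref{eq:etalow}. Let $Z_*$ be the observation of an eavesdropper whose pattern is nonempty with probability $w_*$ and, when nonempty, has the same conditional law as Eve's. This change multiplies $w$, $\eta_A$, $\eta_B$ and $\E[\sigma^2\tau^2]$ by a common factor. It preserves $\kappa$ and \eqref{eq:dzero}--\eqref{eq:neg}, and it makes $\Gamma$ zero.

\emph{In this step and the next, all quantities refer to $Z_*$.} In particular $\eta=(2-w)r$, and the expectations in \eqref{eq:m2} equal $r$. Define
\begin{equation}
v=\E[d^2]=\E[\sigma^2\tau^2]-wr^2,\qquad h=r+\frac v{2r}.
\end{equation}
By \eqref{eq:neg},
\begin{equation}\label{eq:vw}
vw\le\eta^2-w^2r^2=4r^2(1-w).
\end{equation}
Moreover $\eta_B=\kappa^{-2}(2-w)r$ and $\eta=\kappa^{-2}\eta_A\le\kappa^{-2}w$. Therefore
\begin{equation}
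2rh=\E[\sigma^2\tau^2]+r\eta\le\eta_B+r\eta\le2r\kappa^{-2}.
\end{equation}
Exchanging the users gives $h\le\kappa^2$ as well.

Let $M$ equal $\pm\sqrt h$ with probability $r/(2h)$ each, and $0$ otherwise. Given $M$, draw $X$ and $Y$ independently with means $\kappa M$ and $M/\kappa$. This is possible because $r\le h\le\min(\kappa^2,\kappa^{-2})$. The resulting signs have mean zero and correlation $\E[M^2]=r$, so they have the law of the two ends of the line. We have thus defined a channel $P_{M|XY}$. Changing $P_X$ only multiplies the joint law by a function of $x$, so
\begin{equation}\label{eq:dec}
I(X;Y|M)=0\quad\text{for every }P_X.
\end{equation}

\subsubsection{Estimation of functions of $M$}

The eavesdropper will estimate $M$ by $m$, and $M^2$ by
\begin{equation}
U=r+\frac d2+u\,\frac{\chi-w}{1-w},\qquad u=\frac v{4r}.
\end{equation}
If $w=1$, then $v=0$ by \eqref{eq:vw}, and the last term is omitted. In either case $U=r+u+d/2$ when $\chi=1$.

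For a random variable $T$, define
\begin{equation*}
\Lambda(T)=\big(\E[T],\ \E[TX]/\kappa,\ \kappa\E[TY],\ \E[T(XY-r)]\big).
\end{equation*}
The indicator of $\{X=x,Y=y\}$ is $(1+xX)(1+yY)/4$. It follows that
\begin{equation}\label{eq:Lambda}
\E[T|x,y]=\Lambda_1+\frac{\kappa x\Lambda_2+y\Lambda_3/\kappa+xy\Lambda_4}{1+rxy}.
\end{equation}
We claim that
\begin{align}
\Lambda(m)=\Lambda(M)&=(0,r,r,0),\label{eq:l1}\\
\Lambda(U)=\Lambda(m^2)=\Lambda(M^2)&=(r,0,0,v/2),\label{eq:l2}\\
\Lambda(mU)=\Lambda(M^3)&=(0,rh,rh,0),\label{eq:l3}\\
\Lambda(M^4)&=(rh,0,0,hv/2),\label{eq:l4}\\
\Lambda(U^2)&=(\E[U^2],0,0,hv/2),\label{eq:l5}
\end{align}
and that $\E[U^2]\le rh$.

For a function $T$ of $M$, the vector $\Lambda(T)$ is the mean of $T\cdot(1,M,M,M^2-r)$. The claims about $M$ follow from $M^3=hM$ and $rh-r^2=v/2$.

For a function $T$ of $Z_*$, it is the mean of $T\cdot(1,a,b,d)$. Under a global sign flip, $a,b,m$ are odd and $d,\chi,U$ are even. This accounts for all the zero entries, and \eqref{eq:m2} gives \eqref{eq:l1}.

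The variables $a^2$, $b^2$ and $\chi$ depend only on the pattern, and $abd=(d+r)d$. So \eqref{eq:dzero} gives
\begin{equation}
\E[mad]=\E[mbd]=\E[m^2d]=\E[Ud]=v/2 .
\end{equation}
Together with $\E[U]=r$, this proves \eqref{eq:l2}. Since $m$ vanishes when $\chi=0$,
\begin{equation}
\E[mUa]=\E[mUb]=(r+u)r+v/4=rh,
\end{equation}
which proves \eqref{eq:l3}.

The variable $d^2+2rd=c^2-r^2$ also depends only on the pattern. So \eqref{eq:dzero} gives $\E[d^3]=-2rv$. Since $d$ vanishes when $\chi=0$,
\begin{equation}
\E[U^2d]=(r+u)v+\tfrac14\E[d^3]=hv/2,
\end{equation}
which proves \eqref{eq:l5}. Finally, by \eqref{eq:vw},
\begin{equation}
\E[U^2]=r^2+\frac v4+\frac v4\cdot\frac{vw}{4r^2(1-w)}\le r^2+\frac v2=rh,
\end{equation}
where the third term is absent if $w=1$.

Every function of the ternary variable $M$ has the form $g_0+g_1M+g_2M^2$. Take $T=g_0+g_1m+g_2U$. By \eqref{eq:Lambda}--\eqref{eq:l5}, $T$ has the same conditional mean as $g(M)$, and
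\begin{equation}
\E[T^2|x,y]-\E[g(M)^2|x,y]=g_2^2\big(\E[U^2]-rh\big)\le0 .
\end{equation}
So \eqref{eq:est} holds for $Z_*$ with $J=M$.

\subsubsection{Final form of the bound}

Return to the actual $Z$ and $\Gamma$. If $\Gamma\le0$, then $w_*\le w$, and Eve can produce $Z_*$ by occasionally discarding her whole observation. Lemma \ref{L2} and \eqref{eq:dec} give $C=0$.

If $\Gamma>0$, let Eve replace an empty observation by a new symbol $\diamond$ with probability $\Gamma/q$. The result is $\diamond$ with probability $\Gamma$, independently of $(X,Y)$, and is otherwise distributed as $Z_*$. Let $J$ likewise be $\diamond$ with probability $\Gamma$, and $M$ otherwise. Then \eqref{eq:est} holds with $T(\diamond)=g(\diamond)$. For every $P_X$ we have $I(X;Y|J)=\Gamma I(X;Y)\le\Gamma\psi(r)$. Lemma \ref{L2} gives \eqref{eq:upper}, and Theorem \ref{T1} is proved.

\section{Range of STEEP on a Uniform Line}\label{sec:range}

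A \emph{uniform line} has $L$ spans, each with correlation $\rho\in(0,1)$ and a tap at its midpoint. That is, $n=2L$ and $\rho_i=\sqrt\rho$, with $\delta_i=\delta\in(0,1)$ at odd nodes and $\delta_i=0$ at even nodes. Eve therefore never observes $X$ or $Y$ directly. We have $r=\rho^L$, $q=(1-\delta)^L$, and
\begin{equation}\label{eq:etaL}
\eta_A=\eta_B=\eta_L\doteq\frac{\delta\rho\,(1-qr^2)}{1-(1-\delta)\rho^2}.
\end{equation}
Write $C_L$ for the capacity of this line.

In digital STEEP the probes are i.i.d. uniform, and Bob returns $SY$ for a uniform secret sign $S$. Over a perfect return channel, its secrecy rate $\xi_L$ is the positive part of
\begin{equation*}
I(X;Y)-I(Y;Z)=\psi(\rho^L)-\sum_{k=1}^L\delta(1-\delta)^{k-1}\psi(\rho^{k-1/2}).
\end{equation*}
This expression decreases with $L$ and is eventually negative. Let $L_S$ be the smallest $L$ with $\xi_L=0$, and $L_K$ the smallest $L$ with $C_L=0$.

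\begin{Theorem}\label{T2}
On a uniform line with erasure taps, $C_L>0$ if and only if
\begin{equation}\label{eq:uni}
\frac{(1+q)r}{1-qr^2}>\frac{\delta\rho}{1-(1-\delta)\rho^2},
\end{equation}
which holds exactly for $L<L_K$. For all $\rho$ and $\delta$,
\begin{equation}\label{eq:three}
L_S\le L_K\le3L_S ,
\end{equation}
and $L_K=3L_S$ when $\rho=\delta=1/2$.
\end{Theorem}

\subsection{Discussion of Theorem \ref{T2}}

Suppose each span flips 1\% of the bits and each tap captures 1\% of them, so $\rho=0.98$ and $\delta=0.01$. The formulas give $L_S=41$ and $L_K=97$. STEEP works up to 40 spans, and the selective echo of Lemma \ref{L1} works up to 96. At 97 spans no protocol has a positive rate, although Eve misses more than a third of the probes completely.

The added range needs no additional round trip. The rate of the selective echo may be very small, however, because Bob rejects most long blocks. We do not claim that this rate is optimal.

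\subsection{Proof of Theorem \ref{T2}}

Condition \eqref{eq:uni} is Theorem \ref{T1} combined with \eqref{eq:etaL}, and its left side decreases to zero with $L$. Also $\xi_L\le C_L$, so $L_S\le L_K$.

Now suppose $\xi_L=0$, and write $x=r^2$. From \eqref{eq:psi} and $\psi(1)=1$,
\begin{equation}\label{eq:psib}
0.72\,t^2(1+t^2/6)\le\psi(t)\le t^2 .
\end{equation}
Hence $\psi(r)\le\E[\psi(\tau)]\le\eta_L\le1-q$. The standard bound $f(p)\le2\sqrt{p(1-p)}$ then gives $q^2\le1-x$. By \eqref{eq:etaL} and Theorem \ref{T1}, $C_{3L}=0$ is equivalent to
\begin{equation}\label{eq:goal}
\eta_L(1+qx+q^2x^2)\ge r^3(1+q^3).
\end{equation}

\subsubsection{The case $q\le0.3$}
Use $\eta_L\ge(1-q)r$ from \eqref{eq:etalow}. Then \eqref{eq:goal} follows from
\begin{align}
&(1-q)(1+qx+q^2x^2)-x(1+q^3)\notag\\
&\quad=(1-x)(1-q-q^2x)-q^3x(1+x)\notag\\
&\quad\ge q^2(1-3q-q^2)\ge0.
\end{align}

\subsubsection{The case $q>0.3$}
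Use $\eta_L\ge\psi(r)$, \eqref{eq:psib} and $q^3\le q(1-r^2)$. The difference of the two sides of \eqref{eq:goal}, divided by $r^2$, is at least
\begin{equation}
0.72+0.12r^2-r+q(0.72r^2-r+r^3).
\end{equation}
This is affine in $q$. At $q=0.3$ and $q=1$ it equals, respectively,
\begin{align}
&0.72-1.3r+0.336r^2+0.3r^3,\\
&0.72-2r+0.84r^2+r^3 .
\end{align}
Both polynomials are convex on $[0,1]$. The first has value $0.04086$ and slope $0.0338$ at $r=0.9$. The second has value $0.037688$ and slope $-0.0164$ at $r=0.58$. Both tangent lines are positive on $[0,1]$. This proves \eqref{eq:goal}, and hence \eqref{eq:three}.

\subsubsection{Sharpness}
Let $\rho=\delta=1/2$. Since $\psi(t)/t^2$ increases, $\psi(\rho)\le\delta\psi(\sqrt\rho)$, and so $L_S=1$. For $L=2$ we have $\eta_2=9/32<10/32=(1+q)r$. Thus $L_K=3$, and Theorem \ref{T2} is proved.

\section{Lines with Noisy Taps}\label{sec:noisy}

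In \cite{Hua}, Eve's digital channel makes errors rather than erasures. To cover both, let the tap at node $i$ output a finite-valued random reliability $\Theta_i\in[0,1]$ and a sign $X_iV_i$, where $\E[V_i|\Theta_i]=\Theta_i$. The pairs $(\Theta_i,V_i)$ are independent of each other and of the line. We call this a \emph{symmetric tap of strength} $\delta_i=\E[\Theta_i^2]$, and keep the earlier restrictions on the $\delta_i$. An erasure tap has $\Theta_i\in\{0,1\}$. A binary symmetric tap with error rate $P_E$ has strength $(1-2P_E)^2$.

As before, $\xi_L$ is the positive part of $I(X;Y)-I(Y;Z)$. For a uniform line, let
\begin{equation}
r_0=\frac{\delta\rho}{2(1-\rho^2)},\qquad L_0=\frac{\log\delta}{2\log\rho}.
\end{equation}

\begin{Theorem}\label{T3}
Let the taps be symmetric.

(a) On any line, if $\Gamma$ computed from the strengths is positive, then one round trip achieves a positive secrecy rate.

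(b) On a uniform line, $C_L=0$ whenever
\begin{equation}\label{eq:noisy}
\frac{r}{r_0(1-r^2)}+\frac{16r}{\rho}\le1 .
\end{equation}

(c) Fix $\rho$ and $\epsilon\in(0,1)$. For all sufficiently small $\delta$, a uniform line has $C_L>0$ if $\rho^L\ge(1+\epsilon)r_0$, and $C_L=0$ if $\rho^L\le(1-\epsilon)r_0$. As $\delta\to0$,
\begin{equation}
L_S=L_0+O(1),\qquad L_K=2L_0+O(1),
\end{equation}
where the constants depend only on $\rho$.
\end{Theorem}

\subsection{Discussion of Theorem \ref{T3}}

By (a) and Theorem \ref{T1}, erasure taps are the worst case for positivity among symmetric taps of given strengths. By (b), the range is finite for every fixed strength, even if Eve never learns a single bit with certainty. By (c), for weak taps the critical correlation depends to first order only on $\rho$ and the strength, and the best protocol asymptotically doubles STEEP's range.

\subsection{Proof of Theorem \ref{T3}}

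\subsubsection{Comparison with erasure taps}
We use the usual comparison with an erasure channel (see \cite{PW}), in the form of variances. Let $G$ be any function of $(X,Y)$. We claim that replacing a tap by an erasure tap of the same strength cannot decrease $\mathrm{Var}(\E[G|Z])$.

Condition on the outputs of all the other taps, and let $X_i$ have mean $t$ under this conditioning. The mean of $G$ given $X_i$ is affine in $X_i$, so it suffices to compare the estimates of $X_i$. Given $\Theta_i=\theta$, the conditional mean of $X_i$ given the tap's sign has variance
\begin{equation}
\frac{\theta^2(1-t^2)^2}{1-\theta^2t^2}\le\theta^2(1-t^2).
\end{equation}
The average over $\Theta_i$ is at most $\delta_i(1-t^2)$, which is the value for an erasure tap. This proves the claim. Taking $G=(X/\kappa+\kappa Y)/2$ and using \eqref{eq:m2} and Lemma \ref{L1} proves (a).

\subsubsection{Analysis of a linear estimator}
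Let $J$ be a uniform sign. Given $J$, let $X$ and $Y$ be independent with mean $\sqrt rJ$. As in \eqref{eq:dec}, this defines a channel $P_{J|XY}$ with $I(X;Y|J)=0$ for every $P_X$. Bayes' rule gives
\begin{equation}\label{eq:bayes}
\E[J|x,y]=\frac{\sqrt r\,(x+y)}{1+rxy},\quad
\E[X_i|x,y]=\frac{\sigma_ix+\tau_iy}{1+rxy}.
\end{equation}
With sums over the tapped nodes, put $\omega_i=\sigma_i+\tau_i$, $\Omega=\sum\omega_i^2$, and
\begin{equation}
T=\frac{2\sqrt r}{\Omega}\sum\omega_i\,\frac{\Theta_iX_iV_i}{\delta}.
\end{equation}
Given all signs on the line, the variables $\Theta_iX_iV_i/\delta$ are independent, with means $X_i$ and second moments $1/\delta$. By reflection, $\sum\omega_i\sigma_i=\sum\omega_i\tau_i=\Omega/2$. So \eqref{eq:bayes} gives $\E[T|x,y]=\E[J|x,y]$. Also,
\begin{equation}\label{eq:T2}
\E[T^2|x,y]\le\frac{4r}{\delta\Omega}+4r\Big(\frac{\sum\omega_i}{\Omega}\Big)^2 .
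\end{equation}
Here $\Omega\ge2\rho(1-r^2)/(1-\rho^2)$ and $\sum\omega_i=2\sqrt\rho\,(1-r)/(1-\rho)$, so $\sum\omega_i/\Omega\le2/\sqrt\rho$. Under \eqref{eq:noisy}, the right side of \eqref{eq:T2} is therefore at most $1=J^2$. Every function of $J$ is affine in $J$, so Lemma \ref{L2} proves (b).

\subsubsection{Final form of the ranges}
By \eqref{eq:etaL}, $\eta_L<2r_0$. If $\rho^L\ge(1+\epsilon)r_0$, then $L=O(\log(1/\delta))$. Hence $q\to1$ uniformly over such $L$, and (a) applies for small $\delta$. If $\rho^L\le(1-\epsilon)r_0$, then \eqref{eq:noisy} holds for small $\delta$. This gives the threshold and the estimate of $L_K$.

For STEEP, \eqref{eq:psib} and the variance comparison with $G=Y$ give $I(Y;Z)\le\mathrm{Var}(\E[Y|Z])<2r_0$. The last tap alone gives $I(Y;Z)\ge0.72\rho\delta$. So $\xi_L>0$ if $0.72r^2\ge2r_0$, and $\xi_L=0$ if $r^2\le0.72\rho\delta$. This gives the estimate of $L_S$ and proves Theorem \ref{T3}.

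\section{Intrinsic Information Beyond the Range}\label{sec:bound}

The intrinsic information \cite{MW} is $I_\downarrow=\inf I(X;Y|\bar Z)$, where the infimum is over channels from $Z$ to $\bar Z$. It is an upper bound on $C$. For finite alphabets the infimum is attained \cite{CRW}. A source with $C=0<I_\downarrow$ is said to have bound information.

\begin{Theorem}\label{T4}
Let the taps be erasure taps.

(a) If at least two nodes are tapped and $\Gamma=0$, then $C=0<I_\downarrow$.

(b) On a uniform line, let $\mu=\delta\sqrt\rho/(1-\rho)$. If $r\ge4\mu^2$, then $I_\downarrow\ge I(X;Y)/32$. If $r\le\delta^2\rho/3$, then $I_\downarrow=0$. Hence, for fixed $\rho$ and $\delta\to0$, $I_\downarrow$ first vanishes at length $4L_0+O(1)$.
\end{Theorem}

\subsection{Discussion of Theorem \ref{T4}}

Part (a) shows that degrading Eve cannot prove Theorem \ref{T1}. Part (b) shows how large the discrepancy is. With weak erasure taps, STEEP's rate, the capacity and the intrinsic information vanish at lengths in the asymptotic ratio $1:2:4$. Between $2L_0+O(1)$ and $4L_0-O(1)$ spans, the capacity is zero, yet no processing by Eve reduces the users' conditional mutual information below $I(X;Y)/32$. The phenomenon discovered in \cite{PGR} thus occupies a long interval of lengths on an ordinary tapped line.

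\subsection{Proof of Theorem \ref{T4}}

We use \eqref{eq:abmc} for the actual $Z$, and a bar denotes conditional expectation given $\bar Z$.

\subsubsection{Analysis of the threshold}
Suppose $\Gamma=0$ and $I(X;Y|\bar Z)=0$. Then $\bar c=\bar a\bar b$, and
\begin{equation}
r=\E[\bar a\bar b]\le\E[\bar m^2]\le\E[m^2]=r.
\end{equation}
Equality forces $\bar a=\bar b=m$ almost surely. So $m$ is a function of $\bar Z$ and $\bar c=m^2$, which gives $\E[(m^2-c)1_{\{m\ne0\}}]=0$. When $m\ne0$, the pattern is nonempty and $m^2-c=(a-b)^2/4$. Hence $a=b$ whenever $m\ne0$.

Each tapped node $i$ is the only captured node with positive probability. In that event $m\ne0$ and $a/b=\sigma_i/(\kappa^2\tau_i)$. This ratio is strictly decreasing in $i$, so it cannot equal 1 at two nodes. The contradiction proves (a).

\subsubsection{Lower bound on $I_\downarrow$}
On a uniform line $\kappa=1$, and $\E|a|=\E|b|\le\mu$. If fewer than two nodes are captured, then $d=0$. Otherwise $c=\pm\sigma\tau$ with conditional mean $r$, so
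\begin{equation}
\E\big[\,|d|\,\big|\,\text{pattern}\big]=\frac{\sigma^2\tau^2-r^2}{\sigma\tau}\le\sigma\tau .
\end{equation}
Summing over the first and last captured nodes gives $\E|d|\le\mu^2$.

Let $\gamma=r+\bar d-\bar a\bar b$ be the covariance of $X$ and $Y$ given $\bar Z$. Considering separately whether $|\bar a\bar b|$ exceeds $r$, we obtain
\begin{equation}
r\le\sqrt{r|\bar a\bar b|}+|\bar d|+|\gamma|.
\end{equation}
By Cauchy--Schwarz, $\E|\gamma|\ge r-\mu\sqrt r-\mu^2$, which is at least $r/4$ when $r\ge4\mu^2$. The $\ell_1$ distance between the conditional law of $(X,Y)$ and the product of its marginals is $|\gamma|$. Pinsker's inequality now gives $I(X;Y|\bar Z)\ge r^2/32\ge\psi(r)/32$.

\subsubsection{Vanishing of $I_\downarrow$}
Let $r\le\delta^2\rho/3$, which forces $L\ge2$. Consider the event that the first and last taps both capture and see opposite signs. It has probability $\delta^2(1-r/\rho)/2$. Given this event, $X$ and $Y$ have mean zero and correlation $-\rho$. Let Eve relabel it as an empty observation with probability
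\begin{equation}
\frac{2qr}{\delta^2(\rho-r)}\le1 .
\end{equation}
Given the merged output, $X$ and $Y$ have zero means and zero correlation, so they are independent. They are also independent given any other output. Thus $I_\downarrow=0$, and Theorem \ref{T4} is proved.

\section{Conclusion}

STEEP's guarantee of positive secrecy rests on the independence of Bob's and Eve's probing noises, which taps along a route violate. For binary forwarding lines with independent erasure taps, we have found exactly when a positive secrecy rate remains possible. On a uniform line, a selective echo reaches every feasible length in one round trip. It multiplies STEEP's cutoff length by at most three, and by two in the limit of weak taps. The value of the capacity inside the feasible range, and the exact threshold for binary symmetric taps of fixed strength, are not determined here.

\end{document}
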